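\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\LJ}{V_{\mathrm{LJ}}}
\newcommand{\Vput}{V_{\mathrm{put}}}
\newcommand{\rKS}{\rho_{\mathrm{KS}}}
\newcommand{\rnew}{\rho_{\mathrm{new}}}
\newcommand{\diam}{\operatorname{diam}}

\title{An explicit bound and a power saving\\
for the diameter of optimal Lennard--Jones clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layer method of Kuznetsov and Sahinidis bounds the diameter of an optimal $N$-atom Lennard--Jones cluster by $N-\Theta(\sqrt N)$, and Lecomte (2026) lowered their bound by one layer at 92 sizes between 38 and 200. We prove that the diameter is less than $0.4N+6$ for every $N$. The precise form of this bound improves the published layer bounds at every size $38\le N\le200$: it replaces $25$ by $19.2$ at $N=38$, and $160$ by $84.1$ at $N=200$. The proof removes a random set of atoms and rebuilds it as a separate cluster, and it needs no enumeration. We also prove that the diameter is $O(N^{7/8}\log N)$. For this we cut thin pieces out of a long minimizer and replace them by a net of slightly sheared copies of the best piece, whose contacts gain more energy than the cuts cost. The expected order $N^{1/3}$ is not reached.
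\end{abstract}

\section{Introduction}\label{sec:intro}

A Lennard--Jones (LJ) cluster is a finite set $X\subset\mathbb R^3$ of atoms with energy
\begin{equation}\label{eq:pot}
E(X)=\sum_{\{a,b\}\subset X}\LJ(|a-b|),\qquad \LJ(r)=r^{-12}-2r^{-6}.
\end{equation}
The pair potential takes its least value $-1$ at $r=1$, and it is negative and increasing on $[1,\infty)$. We write $V^*_N$ for the least energy of $N$ atoms, with $V_0^*=V_1^*=0$, and call a cluster that attains it a minimizer. Minimizers have been identified rigorously only for a few small $N$.

An a priori bound on their diameter fixes the region that a deterministic solver must search. It is also a first step towards showing that large minimizers are compact bodies. Kuznetsov and Sahinidis (KS) \cite{ks} proved $\diam X<\rKS(N)$, where $\rKS(N)$ is the output of an integer program over layer populations. The main theorem of Lecomte \cite[Theorem~1]{lec} improves this to $\diam X<\rKS(N)-1$ at 92 sizes in $38\le N\le200$. We prove that every minimizer satisfies
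\begin{equation}\label{eq:new}
\diam X\le\rnew(N):=\min\Bigl\{\frac{3.16N+15.62}{7.08},\ \frac{3.16N+47.32}{8.08}\Bigr\}<0.4N+6
\end{equation}
for all $N\ge2$ (Theorem~\ref{thm:main}), and
\begin{equation}\label{eq:power}
\diam X<7\,N^{7/8}\log N
\end{equation}
for all sufficiently large $N$ (Theorem~\ref{thm:asym}).

The layer program tests only the total energy, so one heavily populated region can pay for a long chain of single atoms. We test parts of the minimizer instead: no subset can be profitably removed and rebuilt elsewhere (Section~\ref{sec:repl}). Section~\ref{sec:refined} applies this to a random subset and obtains \eqref{eq:new}, and Section~\ref{sec:numerics} compares the result with the layer bounds. Section~\ref{sec:asym} applies the same principle to a union of slabs and obtains \eqref{eq:power}.

\section{State of the art}\label{sec:soa}

Minimizers exist for every $N$, and any two of their atoms are more than $0.684$ apart \cite[Proposition~3.2 and Corollary~3.3]{yuh}. Their diameter is therefore at least of order $N^{1/3}$, which is believed to be the true order; see \cite{bl} for the wider crystallization problem. Explicit configurations give tabulated upper bounds
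\begin{equation}\label{eq:put}
V^*_N\le\Vput(N),
\end{equation}
which we use for $N\le200$ \cite{wd,rom,ccd}. We never assume equality.

Besides the one-layer improvement, \cite{lec} shows that $\rKS(N)=N-\Theta(\sqrt N)$ and that its refinement has the same form. Li \cite{li} and Shen \cite{shen} have since given computer-assisted solutions of the case $N=7$. Li inserts the value $V_7^*$ in the layer program and improves on its six-atom version at 24 sizes $N\le150$. He also obtains the much smaller bounds $2.4827$ and $2.6858$ for $N=8$ and $N=9$.

In a second paper \cite{lec2}, Lecomte proves that no valid layer relaxation with zero cost for a one-atom layer can give a bound below $N-O(\sqrt N)$. Outside that class, Proposition~6 of \cite{lec2} gives $(1-\theta/2)N+1$, with a constant $\theta\ge1/125$, for $N$ above an unspecified threshold. Its proof keeps one atom per layer and bounds the attraction of any other atom to the kept ones by a constant. That step is the closest precedent for Lemma~\ref{lem:field} below. All of these upper bounds for general $N$ grow linearly.

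\section{Projection and the replacement inequality}\label{sec:repl}

From now on $X$ is a minimizer with $N\ge2$ atoms and diameter $L$. As in \cite{ks}, we place a diameter on the first coordinate axis. Write $x(a)$ for the first coordinate of an atom $a$, and list these coordinates as
\[
0=x_1\le x_2\le\dots\le x_N=L .
\]
Two clusters placed far apart attract each other, so
\begin{equation}\label{eq:subadd}
V^*_{m+m'}\le V^*_m+V^*_{m'} .
\end{equation}

Both parts of the next lemma are standard. The first underlies the layer construction of \cite{ks}. The second, applied to a single atom, is the usual starting point for bounds on the minimal distance, as in \cite{yuh}.

\begin{lemma}[Gaps and replacement]\label{lem:repl}
\emph{(i)} $x_{i+1}-x_i\le1$ for $1\le i<N$.

\emph{(ii)} For every $Z\subset X$ we have $E(X)-E(X\setminus Z)\le V^*_{|Z|}$.
\end{lemma}

\begin{proof}
If a gap exceeded $1$, we could translate the atoms on its right along the axis until it equals $1$. Every distance across the gap would decrease and remain at least $1$, so the energy would decrease. This proves (i). For (ii), \eqref{eq:subadd} gives $E(X)=V_N^*\le V^*_{N-|Z|}+V^*_{|Z|}\le E(X\setminus Z)+V^*_{|Z|}$.
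\end{proof}

Set $\kappa(d)=1$ for $0\le d\le1$ and $\kappa(d)=-\LJ(d)$ for $d\ge1$. This function is nonincreasing and dominates $-\LJ$. Hence
\begin{equation}\label{eq:kernel}
-\LJ(|a-b|)\le\kappa(|x(a)-x(b)|).
\end{equation}

\section{The explicit bound}\label{sec:refined}

We shall remove each atom with probability equal to the length of its Voronoi cell on the axis. Extend the list $(x_i)$ to all $i\in\mathbb Z$ by unit steps at both ends, and put
\begin{equation}\label{eq:weights}
v_i=\frac{x_{i+1}-x_{i-1}}2,\qquad\text{so that}\qquad 0\le v_i\le1,\qquad\sum_{i=1}^Nv_i=L+1 .
\end{equation}
With these weights, the expected attraction of an atom to the removed set stays bounded however crowded the projection is.

\begin{lemma}[Uniform field bound]\label{lem:field}
For every $i$,
\[
\sum_{j\in\mathbb Z}v_j\,\kappa(|x_j-x_i|)\le\beta:=3.16 .
\]
\end{lemma}

\begin{proof}
Regroup the sum by gaps and split it at the index $i$. It becomes the sum of two trapezoid sums of the form
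\[
T(\kappa)=\sum_{s\ge0}(d_{s+1}-d_s)\,\frac{\kappa(d_s)+\kappa(d_{s+1})}2,
\]
where $d_0=0$, $0\le d_{s+1}-d_s\le1$ and $d_s\to\infty$. We show that $T(\kappa)\le1.58$.

(i) \emph{A majorant with one corner.} The function $\kappa$ is concave on $[1,r_0]$ and convex on $[r_0,\infty)$, where $r_0=(13/7)^{1/6}$. Since $\kappa(r_0)=133/169$ and $\kappa'(r_0)=-504/(169r_0)$, its tangent at $r_0$ takes the value $1$ at $r_1=13r_0/14\in(1,1.03)$. Let $h$ equal $1$ on $[0,r_1]$, this tangent on $[r_1,r_0]$, and $\kappa$ on $[r_0,\infty)$. Then $h\ge\kappa$. The distributional second derivative of $h$ consists of a nonnegative density $h''$ on $(r_1,\infty)$ and a point mass $-\int_{r_1}^\infty h''$ at $r_1$.

(ii) \emph{The quadrature error.} On each step $[p,q]=[d_s,d_{s+1}]$ put $\psi(y)=(y-p)(q-y)/2$. The classical Peano formula for the trapezoid rule gives
\[
T(h)-\int_0^\infty h=\int_{r_1}^\infty\bigl(\psi(y)-\psi(r_1)\bigr)h''(y)\,dy .
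\]
Let $\Psi(z)=\int_0^z(\frac12-w)_+\,dw$. Suppose that $y>r_1$ lies in the step $[p,q]$, and put $p'=\max(p,r_1)$. On $[p',y]$ we have $\psi'(w)\le\frac12-(w-p')$, because $q-p\le1$. Also $\psi(p')\le\psi(r_1)$, because $\psi(p)=0$. Therefore $\psi(y)-\psi(r_1)\le\Psi(y-p')\le\Psi(y-r_1)$. Two integrations by parts give
\[
\int_{r_1}^\infty\Psi(y-r_1)h''(y)\,dy=\frac12-\int_{r_1}^{r_1+1/2}h .
\]

(iii) \emph{The constant.} The function $z\mapsto z+\int_z^\infty\kappa$ is nondecreasing, and $r_0<r_1+\frac12<1.53$. Hence
\[
T(\kappa)\le T(h)\le r_1+\frac12+\int_{r_1+1/2}^\infty\kappa\le1.53+\frac25\,(1.53)^{-5}<1.58 .\qedhere
\]
\end{proof}

\begin{proposition}[From energies to a diameter]\label{prop:rule}
Let $u>0$ and $c$ satisfy $V^*_m\le c-um$ for $0\le m\le N$. Then
\[
(u+2.08)(L+1)\le3.16N+c-1 .
\]
\end{proposition}

\begin{proof}
Form $Z\subset X$ by including the $i$th atom with probability $v_i$, independently of the others. Let $W=E(X\setminus Z)-E(X)$. By Lemma~\ref{lem:repl}(ii) we have $W\ge u|Z|-c$, so \eqref{eq:weights} gives
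\begin{equation}\label{eq:Wlow}
\mathbb EW\ge u(L+1)-c .
\end{equation}
On the other hand, $W$ is the sum of $-\LJ$ over the pairs that meet $Z$. Write $\kappa_{ij}=\kappa(|x_i-x_j|)$. By \eqref{eq:kernel}, with all indices in $\{1,\dots,N\}$,
\[
\mathbb EW\le\sum_{i<j}(v_i+v_j-v_iv_j)\kappa_{ij}=\sum_i\Bigl(1-\frac{v_i}2\Bigr)\sum_{j\ne i}v_j\kappa_{ij}.
\]
By Lemma~\ref{lem:field}, the inner sum is at most $\beta-v_i$. For $i=1$ and $i=N$ it is at most $\beta-v_i-1$, since the omitted term $j=0$ or $j=N+1$ equals $1$. These two corrections save at least $\frac12$ each. For $0\le v\le1$ we have $(1-\frac v2)(\beta-v)\le\beta-\frac{\beta+1}2v$. Thus
\[
\mathbb EW\le\beta N-\frac{\beta+1}2(L+1)-1 ,
\]
and comparison with \eqref{eq:Wlow} proves the claim.
\end{proof}

\begin{theorem}[Explicit diameter bound]\label{thm:main}
For every $N\ge2$, every $N$-atom minimizer has diameter at most the number $\rnew(N)$ defined in \eqref{eq:new}. In particular, its diameter is less than $0.4N+6$.
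\end{theorem}

\begin{proof}
In the tables \cite{wd,rom,ccd}, the maximum of $um+\Vput(m)$ over $m\le200$ occurs at $m=17$ for $u=5$ and at $m=44$ for $u=6$. The two maxima are
\[
85-61.317995<23.7,\qquad 264-207.688728<56.4 .
\]
By \eqref{eq:put}, the inequality $V_m^*\le c-um$ therefore holds for $m\le200$, both with $(u,c)=(5,23.7)$ and with $(u,c)=(6,56.4)$. Since $\Vput(200)<-1200$, \eqref{eq:subadd} gives $V^*_{m+200}\le V^*_m-1200$, which extends both inequalities to all $m$. Proposition~\ref{prop:rule} now gives the two fractions in \eqref{eq:new}.
\end{proof}

\section{Numerical comparison and results}\label{sec:numerics}

The programs of \cite{ks,lec,li} assign to $D$ unit layers with populations $n_1,\dots,n_D\ge1$ the value
\[
E_{\mathrm{LB}}=\sum_kf(n_k)+\sum_{k<l}\bar v(l-k)\,n_kn_l .
\]
They exclude the span $D$ only if $E_{\mathrm{LB}}>\Vput(N)$ for every profile with $N$ atoms. The resulting diameter bound is the largest span that is not excluded. In all three programs $\bar v(1)=\bar v(2)=-1$ and $\bar v\le0$. Moreover $f(n)\le-0.39\,n(n-1)$ for $n\le15$, the largest coefficient used being $V_7^*/42=-0.3929\ldots$ These properties suffice to compare Theorem~\ref{thm:main} with all three at once.

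\begin{corollary}[Improvement at every size]\label{cor:compare}
For $38\le N\le200$, none of these programs excludes the span $D_N=N-\lceil3\sqrt N-2\rceil$, and $\rnew(N)<D_N-1$.
\end{corollary}

\begin{proof}
Put one atom in each of $D_N$ layers. Distribute the other $e=N-D_N\le41$ atoms as evenly as possible, as $e_1,e_2,e_3$, over three adjacent central layers. No layer then has more than 15 atoms, and $\sum e_k^2\le(e^2+2)/3$. Keeping only layer distances up to $2$, we get
\begin{align*}
-E_{\mathrm{LB}}&\ge(2D_N-3)+4e+\sum_{k<l}e_ke_l+0.39\sum_k(e_k^2+e_k)\\
&\ge0.46e^2+2.39e+2N-3.1\ \ge\ 6.14N+1.65\sqrt N-6.04 .
\end{align*}
The last expression is concave in $N$ and exceeds $6.2N$ at $N=38$ and at $N=200$, hence on the whole range. The tables give $\Vput(N)\ge-6.2N$ there, so $D_N$ is not excluded. Finally, $D_N-1>N-3\sqrt N$, and the function $N-3\sqrt N-(3.16N+15.62)/7.08$ is positive at $N=38$ and increasing afterwards.
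\end{proof}

In particular, Theorem~\ref{thm:main} improves the diameter bound of \cite[Theorem~1]{lec} at each of its 92 sizes. Table~\ref{tab:summary} shows the size of the gain.

\begin{table}[ht]
\centering
\caption{Diameter bounds. The values of $\rKS$ come from the closed form in \cite{lec}, and $\rnew$ is rounded up. At its 92 sizes, \cite{lec} gives $\rKS-1$.}\label{tab:summary}
\begin{tabular}{lrrrrr}
\toprule
$N$ & 38 & 55 & 100 & 147 & 200\\
\midrule
$\rKS(N)$ & 26 & 38 & 75 & 115 & 161\\
$D_N$ (lower limit for the three programs) & 21 & 34 & 72 & 112 & 159\\
$\rnew(N)$ & 19.2 & 26.8 & 45.0 & 63.4 & 84.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope and limitations}\label{sec:scope}

\begin{enumerate}
\item \emph{Minimizers only.} Lemma~\ref{lem:repl} uses global optimality. Our bounds may be imposed in a search for the global minimum, but we do not claim them for every configuration with energy at most $\Vput(N)$.
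\item \emph{Small sizes.} No new minimizer is certified, and no effect on solver time is claimed. For $N\le9$ the results of \cite{li,shen} are stronger than ours.
\item \emph{Large sizes.} We do not compute the threshold in \eqref{eq:power}. At any size of computational interest, \eqref{eq:new} is the better bound. We do not expect the exponent $7/8$ to be sharp.
\end{enumerate}

\section*{Reproducibility}

No proof depends on a computer search. The numerical inputs to Theorem~\ref{thm:main} and Corollary~\ref{cor:compare} are the published energies for $N\le200$, used as stated in their proofs. Section~\ref{sec:asym} uses no tabulated energy.

\section{Asymptotics of the diameter}\label{sec:asym}

Let $n=N/L>1$ be the mean number of atoms per unit length. A piece of $X$ can typically be cut out at a cost $O(n)$. We shall arrange $2K$ copies of one piece in a net with $K^2$ crossings, and gain a fixed amount of energy per crossing. If $K$ is much larger than $n$, the gain exceeds the cost $O(Kn)$ of the cuts. A minimizer therefore cannot be long enough to supply the atoms for such a net.

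Put
\begin{equation}\label{eq:param}
\Lambda=\log N,\qquad K=\lceil n\Lambda\rceil,\qquad g=n^2\Lambda^2,\qquad\lambda=ng^2\Lambda,\qquad\ell=40K\lambda .
\end{equation}
The crossings will be at least $\lambda$ apart, and two copies will initially miss each other at a crossing by $O(g)$. Until the proof of Theorem~\ref{thm:asym}, we assume that $N$ is large and that
\begin{equation}\label{eq:long}
L\ge7N^{7/8}\Lambda,\qquad\text{equivalently}\qquad L\ge7^8n^7\Lambda^8 .
\end{equation}
Since $K\le2n\Lambda$, we have $K\ell\Lambda\le160\,n^7\Lambda^8$, and so
\begin{equation}\label{eq:room}
L\ge19200\,K\ell\Lambda .
\end{equation}
In particular $K<N$. We may also assume $g\ge1$ and $3g/\lambda\le\frac12$.

The letter $C$ denotes absolute constants. For $|z|\ge\frac14$, the function $\LJ(|z|)$ is bounded in absolute value by $C|z|^{-6}$, and its Hessian by $C|z|^{-8}$. If the atoms of $Y$ are at least $\frac14$ apart and $a\in Y$, a volume count gives
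\begin{equation}\label{eq:pack}
\sum_{b\in Y:\ |a-b|\ge r}|a-b|^{-6}\le Cr^{-3}\qquad(r\ge\tfrac14).
\end{equation}
Hence deleting one atom from such a set changes its energy by at most $C$, and $|E(Y)|\le C|Y|$. Recall from Section~\ref{sec:soa} that the atoms of $X$ are more than $\frac12$ apart.

\paragraph{Choice of a thin piece.}
Let $\mu(t,r)$ be the number of atoms of $X$ with $|x(a)-t|\le r$. Call $t\in[0,L]$ \emph{light} if $\mu(t,r)\le100nr$ for all $r\ge1$. Call $t$ \emph{cheap} if
\[
\sum_{x(a)\le t<x(b)}|a-b|^{-6}\le C_0n ,
\]
where $C_0$ is the absolute constant supplied by the next lemma.

\begin{lemma}[Light points and cheap cuts]\label{lem:light}
The points of $[0,L]$ that are not light have measure at most $L/10$. For a suitable $C_0$, every light point $t$ is cheap, and for every $s\ge1$ the interval $[t+s,t+2s]$ contains a cheap point.
\end{lemma}

\begin{proof}
The first claim is the Hardy--Littlewood maximal inequality. Indeed, by Vitali's covering lemma, the points in question are covered by the fivefold dilates of disjoint intervals $[t-r,t+r]$ with $\mu(t,r)>100nr$. These dilates have total length at most $10N/(100n)=L/10$.

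By \eqref{eq:pack}, the sum across $t$ is at most $C\chi(t)$, where $\chi(t)=\sum_{a\in X}(1+|x(a)-t|)^{-3}$. For light $t$, summation over dyadic distances gives $\chi(t)\le Cn$. Now average $\chi$ over $[t+s,t+2s]$. At most $400ns$ atoms have $|x(a)-t|\le4s$, and each contributes at most $1/s$ to the average. The other atoms together contribute at most $8\chi(t)$. So the average is at most $Cn$.
\end{proof}

\begin{lemma}[A piece that cannot be profitably copied]\label{lem:piece}
There are cheap points $t'<t''$, a set $A=\{a\in X:t'<x(a)\le t''\}$ with $|A|\le CnK\lambda$, and atoms $a_1,\dots,a_K\in A$ whose coordinates $s_i=x(a_i)$ satisfy
\begin{equation}\label{eq:sites}
|s_i-s_j|\ge3\lambda|i-j|,\qquad\mu(s_i,r)\le200nr\quad(r\ge1),
\end{equation}
such that
\begin{equation}\label{eq:lower}
V^*_{2K|A|}\ge2K\,E(A)-CKn .
\end{equation}
\end{lemma}

\begin{proof}
(i) \emph{Pieces of comparable size.} The interval $[0,L]$ contains at least $L/(3\ell)$ disjoint half-open blocks of length $2\ell$. Call a block usable if the light points in its left half have measure at least $\ell/2$. By Lemma~\ref{lem:light}, at most $L/(5\ell)$ blocks are unusable, so at least $L/(8\ell)$ are usable.

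In the left half of each usable block, choose light points $t_0<\dots<t_{K+1}$ at mutual distances at least $4\lambda$. A greedy choice succeeds because $8\lambda(K+1)<\ell/2$. The \emph{base piece} of the block consists of the atoms with $t_0<x(a)\le t_{K+1}$. It is nonempty by Lemma~\ref{lem:repl}(i), and it has at most $100n\ell$ atoms. The sizes of the base pieces fall into at most $2\Lambda$ dyadic classes. By \eqref{eq:room}, we can therefore keep $J=1200K$ blocks whose base pieces all have size in $[m,2m)$, for one $m\le100n\ell$.

A \emph{piece} of a kept block is a set $\{a\in X:t_0<x(a)\le t\}$ with at most $3m$ atoms, where $t\in[t_{K+1},t_{K+1}+\ell]$ is cheap. Base pieces are pieces, and pieces of different blocks are disjoint. Let $A$ minimize $E(A)/|A|$ among all pieces of all kept blocks. In its block, choose atoms $a_i$ with $x(a_i)\in(t_i,t_i+1]$ for $1\le i\le K$. Then \eqref{eq:sites} holds, and $|A|\le3m\le CnK\lambda$.

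(ii) \emph{Matching the number of atoms.} Start with the $J$ base pieces. Let $T_0$ be their total size and put $q=\lceil T_0/|A|\rceil$, so that $q\ge J/3>2K$. Let $\delta$ denote $q|A|$ minus the current total size. Initially $0\le\delta<|A|\le3m$.

Visit the blocks in turn, and stop as soon as $\delta<600n$. If $\delta\ge600n$, put $s=\delta/(600n)\in[1,\ell/2]$, and move the right end of the current base piece to a cheap point of $[t_{K+1}+s,t_{K+1}+2s]$. By lightness, this adds at most $200ns=\delta/3<m$ atoms. So the enlarged set is a piece and $\delta$ stays nonnegative. By Lemma~\ref{lem:repl}(i), it adds at least $\lfloor s\rfloor\ge\delta/(1200n)$ atoms. Since
\[
N\Bigl(1-\frac1{1200n}\Bigr)^J\le N\exp(-K/n)\le1,
\]
we reach $\delta<600n$ within $J$ steps. We obtain disjoint pieces $P_1,\dots,P_J$ whose union $Z$ has $q|A|-\delta$ atoms, with $0\le\delta<\min(600n,|A|)$.

(iii) \emph{Replacement.} A pair that meets $Z$ either lies in one piece or crosses one of $2J$ cheap cuts. Lemma~\ref{lem:repl}(ii) and the choice of $A$ give
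\[
V^*_{|Z|}\ge\sum_{k=1}^JE(P_k)-CKn\ge\frac{|Z|}{|A|}E(A)-CKn\ge qE(A)-CKn .
\]
On the other hand, deleting $\delta$ atoms from $A$ shows that $V^*_{|A|-\delta}\le E(A)+Cn$. By \eqref{eq:subadd},
\[
V^*_{|Z|}\le V^*_{2K|A|}+(q-2K)E(A)+Cn .
\]
The two inequalities imply \eqref{eq:lower}.
\end{proof}

Fix $A$ and $a_1,\dots,a_K$ from now on. The next estimate expresses the familiar fact that a slowly varying displacement of an equilibrium has a quadratic cost.

\begin{lemma}[Cost of a shear]\label{lem:shear}
Let $h:\mathbb R\to\mathbb R^3$ be $\varepsilon$-Lipschitz with $\varepsilon\le\frac12$. Then the atoms of $A^h=\{a+h(x(a)):a\in A\}$ are at least $\frac14$ apart, and
\[
E(A^h)\le E(A)+C\varepsilon^2|A|+Cn .
\]
\end{lemma}

\begin{proof}
We may take $h$ constant on $(-\infty,t']$ and on $[t'',\infty)$. Deform the whole minimizer to $X_\tau=\{a+\tau h(x(a)):a\in X\}$, for $0\le\tau\le1$. Every distance keeps at least half its value. The derivative of $E(X_\tau)$ vanishes at $\tau=0$, because $X$ is a minimizer. A pair $\{a,b\}$ contributes at most $C\varepsilon^2|a-b|^{-6}$ to the second derivative. Its distance is constant unless it lies in $A$ or crosses one of the two cheap cuts. By \eqref{eq:pack},
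\[
E(X_1)-E(X)\le C\varepsilon^2|A|+Cn .
\]
The left side differs from $E(A^h)-E(A)$ only through the pairs that cross the cuts. Their total energy is at most $Cn$ in absolute value, both before and after the deformation.
\end{proof}

\paragraph{A net of copies.}
For any rotation $Q$, the translates $A+Qa_j$ and $QA+a_i$ share the point $a_i+Qa_j$. Thus $2K$ copies have $K^2$ crossings, whatever the shape of $A$. We first perturb this arrangement at random, so that few atoms overlap.

For $a\in A$ put
\[
\Delta(a)=\min_i|x(a)-s_i|,\qquad G(a)=\frac g\lambda\bigl(\lambda+\Delta(a)\bigr).
\]
Then $G\ge g$, $G(a_i)=g$, and $G$ is a $(g/\lambda)$-Lipschitz function of $x(a)$. The growth of $G$ away from the points $s_i$ will compensate for dense parts of $A$. Let $Q$ be uniform in $SO(3)$, and let $\xi_1,\dots,\xi_K,\eta_1,\dots,\eta_K$ be uniform in the unit ball, all independent. Define copies of $A$, with atoms labelled by $a\in A$, by
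\[
A_j=\{a+G(a)\xi_j+Qa_j\},\qquad B_i=\{Qa+G(a)\eta_i+a_i\}\qquad(1\le i,j\le K).
\]
An \emph{overlap} is a pair of atoms in different copies at distance less than $1$.

\begin{lemma}[Few overlaps]\label{lem:overlap}
The expected number of overlaps is at most $CK^2/\Lambda$.
\end{lemma}

\begin{proof}
For fixed $p,z\in\mathbb R^3$ and $R\ge1$,
\begin{equation}\label{eq:prob}
\mathbb P\bigl(|p+Qz+R\xi_j|<1\bigr)\le\frac{C}{R\,(R+|z|)^2}.
\end{equation}
Indeed, the event requires $|p+Qz|\le2R$, which has probability at most $CR^2/(R+|z|)^2$; and given $Q$, it has probability at most $R^{-3}$. Note also that applying $Q^{-1}$ to all the copies and exchanging the two families leaves their joint law unchanged.

(i) \emph{Different families.} Atom $a$ of $A_j$ and atom $b$ of $B_i$ differ by the vector
\[
\bigl(a-a_i-G(b)\eta_i\bigr)+Q(a_j-b)+G(a)\xi_j .
\]
Condition on $\eta_i$. By \eqref{eq:prob}, the two atoms overlap with probability at most $Cg^{-1}(g+|b-a_j|)^{-2}$. By the symmetry above, the same bound holds with $|a-a_i|$ in place of $|b-a_j|$. So the probability is at most $Cg^{-1}(g+r)^{-2}$, where $r=\max(|a-a_i|,|b-a_j|)<N$.

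By \eqref{eq:sites}, at most $(200nR)^2$ pairs $(a,b)$ have $r\le R$, for any $R\ge1$. Hence the range $r\le g$, and each of the $O(\Lambda)$ dyadic ranges above it, contributes at most $Cn^2/g$. The sum over $i$ and $j$ is at most $CK^2n^2\Lambda/g=CK^2/\Lambda$.

(ii) \emph{The same family.} Let $j\ne k$ and put $d=|a_j-a_k|\ge\lambda|j-k|$. Condition on $\xi_k$. By \eqref{eq:prob}, atom $a$ of $A_j$ and atom $b$ of $A_k$ overlap with probability at most $C/(G(a)d^2)$. An overlap also requires $|a-b|\le1+d+G(a)+G(b)$. Since
\[
G(b)\le G(a)+\tfrac12|a-b|\qquad\text{and}\qquad G(a)\le\tfrac12\bigl(d+\Delta(a)\bigr),
\]
this forces $|a-b|\le6(d+\Delta(a))$. Apply \eqref{eq:sites} at the point $s_i$ nearest to $x(a)$. It shows that, for given $a$, at most $Cn(d+\Delta(a))$ atoms $b$ qualify. Moreover $(d+\Delta(a))/G(a)\le d/g$, because $d\ge\lambda$. The expected number of overlaps between $A_j$ and $A_k$ is thus at most
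\[
|A|\,\frac{Cn}{gd}\le\frac{Cn^2K}{g\,|j-k|}.
\]
As $K<N$, the sum over $j\ne k$ is at most $Cn^2K^2\Lambda/g=CK^2/\Lambda$. By symmetry, the same bound holds for the family $(B_i)$.
\end{proof}

We now pull the copies together near each crossing. Each motion stops at the first contact, so it creates no overlap.

\begin{proposition}[Energy of the net]\label{prop:net}
We have
\[
V^*_{2K|A|}\le2K\,E(A)-\tfrac12K^2+CK^2/\Lambda .
\]
\end{proposition}

\begin{proof}
Fix an outcome with at most $CK^2/\Lambda$ overlaps, and discard every atom that belongs to one. Retained atoms in different copies are then at distance at least $1$. Call such a pair a \emph{contact} if its distance is exactly $1$.

The crossing $(i,j)$ has two marked atoms: atom $a_i$ of $A_j$ and atom $a_j$ of $B_i$. They lie at
\[
a_i+Qa_j+g\xi_j\qquad\text{and}\qquad a_i+Qa_j+g\eta_i .
\]
Call the crossing \emph{live} if both are retained. No atom is marked for two crossings, so at least $K^2-CK^2/\Lambda$ crossings are live. The \emph{window} of $(i,j)$ is the set of atoms of $A_j$ whose labels satisfy $|x(a)-s_i|<\lambda$. By \eqref{eq:sites}, the windows are disjoint.

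Treat the live crossings one at a time. If an atom of the current window already belongs to a contact, do nothing. Otherwise, displace the atom of the window with label $a$ by
\[
\theta\Bigl(1-\frac{|x(a)-s_i|}\lambda\Bigr)\,g\,(\eta_i-\xi_j),
\]
and let $\theta$ increase from $0$. Neither marked atom has moved before, so the two would coincide at $\theta=1$. Hence there is a first $\theta<1$ at which an atom of the window forms a contact, and we stop there.

Throughout the procedure, retained atoms in different copies stay at distance at least $1$. No contact is ever broken, because a window that contains one of its atoms is not moved afterwards. At the end, the window of every live crossing meets a contact, and a contact meets at most two windows. So there are at least $\frac12K^2-CK^2/\Lambda$ contacts. Each has energy $-1$, and all other retained pairs from different copies have negative energy.

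Each final copy, with its discarded atoms included, is congruent to a set $A^h$ in which $h$ is $(3g/\lambda)$-Lipschitz. By Lemma~\ref{lem:shear} and \eqref{eq:param}, its energy is at most
\[
E(A)+C\frac{g^2}{\lambda^2}\,nK\lambda+Cn\le E(A)+CK/\Lambda .
\]
Deleting the discarded atoms from their copies costs at most $C$ each, and $CK^2/\Lambda$ in all. Placing them far from everything else and from each other does not raise the energy. The result is a configuration of $2K|A|$ atoms that satisfies the stated bound.
\end{proof}

\begin{theorem}[Power saving]\label{thm:asym}
There is an $N_0$ such that every minimizer with $N\ge N_0$ atoms has diameter less than $7N^{7/8}\log N$.
\end{theorem}

\begin{proof}
Suppose that $N$ is large and \eqref{eq:long} holds. Then \eqref{eq:lower} and Proposition~\ref{prop:net} give
\[
\tfrac12K^2\le CKn+CK^2/\Lambda\le CK^2/\Lambda ,
\]
because $n\le K/\Lambda$. Hence $\log N=\Lambda$ is bounded by an absolute constant. So \eqref{eq:long} fails for all sufficiently large $N$.
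\end{proof}

\end{document}
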